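\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\tn}[1]{\left\|#1\right\|_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\delb}{\boldsymbol{\delta}}
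\newcommand{\nub}{\boldsymbol{\nu}}
\newcommand{\omb}{\boldsymbol{\omega}}
\newcommand{\bx}{\bar{\x}}
\newcommand{\xh}{\hat{\x}}
\newcommand{\wh}{\hat{\w}}
\newcommand{\fh}{\hat f}
\newcommand{\sig}{\bar{\sigma}}

\begin{document}
\title{A Short Analysis of Decentralized Stochastic Successive Convex
Approximation with Recursive Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The D-MSSCA algorithm of Idrees, Sharma and Rajawat combines successive convex
approximation, recursive momentum and gradient tracking to solve composite
non-convex problems over a network. Its convergence theorem, which gives an
oracle complexity of $\cO(\epsilon^{-3/2})$, was derived from ten lemmas. We
give a self-contained proof from three. All errors are measured in one norm on
entire random trajectories, in which each linear recursion of the algorithm is
bounded by the triangle inequality or by Pythagoras' theorem. A single estimate
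of the gradient error then yields both descent and stationarity. The printed
theorem needs three corrections, and we show by counterexamples that none can be
omitted. Our bound implies the corrected theorem with its original numerical
constants and step-size range, and it allows a general momentum parameter.
\end{abstract}

\section{Introduction}
This paper concerns a network of $n$ agents that cooperate to solve
\begin{align}\label{Prob}
U^\star=\inf_{\x\in\RR^d}\ U(\x):=u(\x)+h(\x)\quad\text{s.t.}\quad g(\x)\le0,
\qquad u:=\frac1n\sum_{i=1}^n u_i. \tag{$\mathcal P$}
\end{align}
The loss $u_i(\x)=\EE[f_i(\x,\xi_i)]$ is smooth, need not be convex, and can be
sampled only by agent $i$. The functions $h,g:\RR^d\to\RR$ are convex and known
to every agent. Cost is counted in calls to a stochastic first-order (SFO)
oracle.

Several gradient-based methods reach a squared stationarity residual of
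$\epsilon$ with $\cO(\epsilon^{-3/2})$ calls. GT-HSGD \cite{xin21} does so for
smooth unconstrained problems by tracking the recursive momentum estimator of
\cite{storm,hybrid}. ProxGT-SR-O/E \cite{proxgt} and DEEPSTORM \cite{deepstorm}
cover composite problems. Successive convex approximation (SCA) replaces the
proximal step by the minimization of a strongly convex surrogate. Its
decentralized forms NEXT \cite{next} and S-NEXT \cite{snext} came with
asymptotic guarantees. Idrees, Sharma and Rajawat \cite{isr} introduced
Decentralized Momentum-based Stochastic SCA (D-MSSCA) and stated an explicit
bound, \cite[Theorem~1]{isr}, that gives the $\cO(\epsilon^{-3/2})$ complexity.

The proof in \cite{isr} adapts that of \cite{xin21}. It derives one-step
inequalities for four squared errors, tunes a Young parameter in each, and sums
them. The sums are then substituted into one another twice, first for descent
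and again for stationarity. The later prox-linear extension \cite{proxlin} is
organized around the same four errors. The analysis of DEEPSTORM instead builds
Lyapunov functions whose coefficients solve a system of nonlinear inequalities.

Here we work with the exact vector recursions and apply one norm, the root mean
square over nodes, iterations and samples. No one-step inequality for a squared
error is needed. The local and the averaged momentum errors require only one
estimate, because their norms differ exactly by a factor $\sqrt n$. The total
gradient error is bounded once, by a constant plus a small multiple of the
iterate progress, and this bound serves for both descent and stationarity.
Table~\ref{tab} summarizes the comparison.

Several ingredients are borrowed. Closing a loop of inequalities between
sequence norms is the small-gain method, applied to deterministic gradient
tracking in \cite{diging}; see also \cite{augdgm}. Separate gains for general
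perturbations and for sampling noise are used in \cite{acs} for strongly convex
stochastic gradient tracking. The momentum error recursion comes from
\cite{storm,hybrid,xin21}. Our descent step is the usual SCA argument
\cite{sonata}, \cite[Lemma~9]{isr}, stopped before the gradient error is split.
Our contribution is the short proof assembled from these ideas. No result of
these papers is assumed.

Read literally, \cite[Theorem~1]{isr} is false. It omits a smoothness hypothesis
on the surrogates, and it has $n$ for $\sqrt n$ in one condition and $b_0^2$ for
$b_0$ in one term, where $b_0$ is the initial batch size.
Corollary~\ref{cor:isr} is that theorem with these three corrections.

\begin{table}[t]
\centering
\caption{Analyses giving $\cO(\epsilon^{-3/2})$ SFO complexity with recursive
momentum and gradient tracking}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Analysis}&\textbf{Local step}&\textbf{Method of proof}\\\hline
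GT-HSGD \cite{xin21}&gradient&coupled recursions for squared errors\\\hline
DEEPSTORM \cite{deepstorm}&proximal&Lyapunov function with tuned weights\\\hline
D-MSSCA \cite{isr}&SCA&cumulative bounds on four squared errors\\\hline
D-SCAMPL \cite{proxlin}&SCA, linearized constraints&cumulative bounds on four squared errors\\\hline
\textbf{D-MSSCA (this work)}&SCA&one gradient-error bound in a trajectory norm\\\hline
\end{tabular}
\end{table}

\subsection{Notations}
The symbol $\norm{\cdot}$ stands for the Euclidean and the spectral norm. A
vector $\pv\in\RR^{nd}$ stacks blocks $\pv_1,\dots,\pv_n\in\RR^d$ with mean
$\bar\pv$, and $n\times n$ matrices act on it blockwise. We put
$\J=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$ and $\pv_\perp=\pv-\J\pv$, so that
$\J\pv$ and $\pv_\perp$ are orthogonal. The history $\cH^t$ is generated by the
samples drawn before iteration $t$.

Section~\ref{sec:method} recalls the algorithm and its assumptions.
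Section~\ref{sec:conv}, with the two appendices, contains the whole proof.
Section~\ref{sec:ex} gives the counterexamples and is not used in the proof.

\section{The D-MSSCA method}\label{sec:method}
\subsection{Problem}
Let $\cX=\{\x:g(\x)\le0\}$. Let $H$ equal $h$ on $\cX$ and $+\infty$ elsewhere.
Then $H$ is closed and convex, and \eqref{Prob} is the minimization of $u+H$.

\subsection{Algorithm}
Fix $\alpha,\beta\in(0,1]$ and a mixing matrix $\W$. Every node starts from the
same point $\x_i^1=\bx^1\in\cX$ and sets
$\y_i^1=\z_i^1=\nabla f_i(\bx^1,\xi_i^1)$. Here $\xi_i^1$ is a batch of $b_0$
independent samples, over which the gradient is averaged. For $t\ge2$, $\xi_i^t$
is a single sample. At iteration $t$, node $i$ forms a surrogate
$\fh_i^t=\fh_i(\,\cdot\,,\x_i^t,\xi_i^t)$, and the network performs
\begin{align}
\xh_i^t&=\arg\min_{\x}\ \fh_i^t(\x)
 +\ip{\y_i^t-\nabla f_i(\x_i^t,\xi_i^t)}{\x-\x_i^t}+H(\x),\label{eq:sub}\\
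\x^{t+1}&=\W\big(\x^t+\alpha(\xh^t-\x^t)\big),\label{eq:x}\\
\z_i^{t+1}&=\nabla f_i(\x_i^{t+1},\xi_i^{t+1})
 +(1-\beta)\big(\z_i^t-\nabla f_i(\x_i^t,\xi_i^{t+1})\big),\label{eq:z}\\
\y^{t+1}&=\W(\y^t+\z^{t+1}-\z^t).\label{eq:y}
\end{align}
Subproblem \eqref{eq:sub} is \cite[(1)--(2)]{isr}, with its two linear terms
merged by means of \eqref{eq:z}. The output is drawn uniformly from the points
$\xh_i^t$ with $1\le i\le n$ and $1\le t\le T$.

\subsection{Assumptions}
\subsubsection{Assumptions on \eqref{Prob}}
Given $\cH^t$, the samples drawn at iteration $t$ are independent. The following
hold for each single sample $\xi$ of node $i$ at that iteration and all
$\x,\x'\in\RR^d$.
\begin{itemize}
\item[\textbf{A1.}] $U^\star>-\infty$. We write $\Delta=U(\bx^1)-U^\star$.
\item[\textbf{A2.}] $\EE[\nabla f_i(\x,\xi)\mid\cH^t]=\nabla u_i(\x)$.
\item[\textbf{A3.}]
$\EE[\norm{\nabla f_i(\x,\xi)-\nabla u_i(\x)}^2\mid\cH^t]\le\sigma_i^2$.
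We write $\sig^2=\sum_i\sigma_i^2$.
\item[\textbf{A4.}]
$\EE[\norm{\nabla f_i(\x,\xi)-\nabla f_i(\x',\xi)}^2\mid\cH^t]
\le L^2\norm{\x-\x'}^2$.
\end{itemize}
By Jensen's inequality, each $\nabla u_i$, and hence $\nabla u$, is
$L$-Lipschitz.

\subsubsection{Assumptions on the surrogate}
For all $i$ and $t$:
\begin{itemize}
\item[\textbf{A5.}] $\nabla\fh_i^t(\x_i^t)=\nabla f_i(\x_i^t,\xi_i^t)$.
\item[\textbf{A6.}] $\fh_i^t$ is $\mu$-strongly convex and its gradient is
$M$-Lipschitz.
\end{itemize}
Necessarily $M\ge\mu$. Enlarging $M$ if needed, we also take $M\ge L$.

\subsubsection{Assumption on the network}
The mixing matrix satisfies:
\begin{itemize}
\item[\textbf{A7.}] $\W$ is nonnegative and doubly stochastic, and
$\lambda:=\norm{\W-\J}<1$.
\end{itemize}
The last inequality is automatic when the graph is connected and the edge and
diagonal weights are positive, as in \cite{isr}. We set
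\[
\rho=\frac{\lambda}{1-\lambda},\qquad m=\max\{1,2\rho\}.
\]
Independence across nodes, the squares in A4, the spectral norm in A7 and the
initial batch are stated here in the form in which the proofs of \cite{isr} use
them.

\subsection{Approximate optimality}
By A5, the optimality condition of \eqref{eq:sub} reads
\begin{align}\label{eq:w}
\wh_i^t:=-\y_i^t-\big(\nabla\fh_i^t(\xh_i^t)-\nabla\fh_i^t(\x_i^t)\big)
\in\partial H(\xh_i^t).
\end{align}
As in \cite{isr}, we bound the mean-squared stationary gap
\[
\cS_T=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\EE\norm{\nabla u(\xh_i^t)+\wh_i^t}^2,
\]
and we call the output an $\epsilon$-KKT point if $\cS_T\le\epsilon$.

\section{Convergence Analysis}\label{sec:conv}
Assumptions A1--A7 are in force throughout this section. For a random sequence
$\pv=(\pv^1,\dots,\pv^T)$ in $\RR^{nd}$, define
\[
\tn{\pv}=\Big(\frac1{nT}\sum_{t=1}^T\EE\norm{\pv^t}^2\Big)^{1/2}.
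\]
This is an $L^2$ norm, so it comes from an inner product. The proof compares two
sequences:
\begin{align*}
\delb_i^t&=\xh_i^t-\x_i^t&&\text{(iterate progress)},\\
\rv_i^t&=\y_i^t-\nabla u(\bx^t)&&\text{(gradient error)}.
\end{align*}
Lemma~\ref{lem:gain} treats a general linear recursion. Lemma~\ref{lem:err} uses
it to bound $\rv$ in terms of $\delb$, and Lemma~\ref{lem:desc} bounds $\delb$
in terms of $\rv$. Theorem~\ref{thm} combines the two bounds.

All the norms below are finite. Indeed, for a fixed $\w\in\partial h(\bx^1)$,
strong convexity of \eqref{eq:sub} gives
$\mu\|\xh_i^t-\bx^1\|\le\|\y_i^t\|+M\|\x_i^t-\bx^1\|+\|\w\|$. Together with A3
and A4, this shows by induction that all iterates are square integrable.

\begin{lemma}\label{lem:gain}
Let $\A$ be a deterministic matrix with $\norm{\A}\le q<1$, and let
$\tn{\cv}<\infty$. If $\pv^0=0$ and $\pv^t=\A\pv^{t-1}+\cv^t$ for $t\ge1$, then
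\begin{itemize}
\item[(a)] $\tn{\pv}\le\tn{\cv}/(1-q)$;
\item[(b)] $\tn{\pv}^2\le\tn{\cv}^2/(1-q^2)$, provided that each $\cv^t$ is
$\cH^{t+1}$-measurable and $\EE[\cv^t\mid\cH^t]=0$ for $t\ge2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The sequence $(\A\pv^{t-1})_{t\le T}$ has norm at most $q\tn{\pv}$. Hence
$\tn{\pv}\le q\tn{\pv}+\tn{\cv}$. In case (b) this sequence is orthogonal to
$\cv$, so $\tn{\pv}^2\le q^2\tn{\pv}^2+\tn{\cv}^2$.
\end{IEEEproof}

Let $G^2=\sum_i\|\nabla u_i(\bx^1)\|^2$. Noise and initialization enter the
gradient error through the constant
\begin{align*}
N=N_y+\Big(\frac1{\sqrt n}+\rho\beta\Big)N_z,
\end{align*}
where $N_y,N_z\ge0$ are given by
\begin{align*}
N_y^2=\frac{1}{n(1-\lambda^2)}
 \Big(\frac{G^2+\sig^2/b_0}{T}+\lambda^2\beta^2\sig^2\Big),\qquad
N_z^2=\frac{\sig^2}{n}\Big(\frac1{\beta b_0T}+2\beta\Big).
\end{align*}

\begin{lemma}\label{lem:err}
The iterates satisfy $\tn{\x_\perp}\le\alpha\rho\tn{\delb}$ and
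\[
\tn{\rv}\le N+\alpha Lm\Big((2+\sqrt2)\rho+\sqrt{\frac{2}{n\beta}}\Big)\tn{\delb}.
\]
\end{lemma}
The proof, in Appendix~\ref{app:err}, applies Lemma~\ref{lem:gain} to the
updates \eqref{eq:x}, \eqref{eq:z} and \eqref{eq:y}, in that order.

\begin{lemma}\label{lem:desc}
The iterates satisfy
\[
\Big(\mu-\frac{\alpha L}2\Big)\tn{\delb}^2
\le\frac{\Delta}{\alpha T}+\tn{\rv}\tn{\delb}.
\]
\end{lemma}
This follows by telescoping the objective, as shown in Appendix~\ref{app:desc}.
The two lemmas give the main result directly.

\begin{theorem}\label{thm}
Let A1--A7 hold and let $\alpha,\beta\in(0,1]$. Suppose that
$\eta:=\alpha L/\mu$ satisfies
\begin{align}\label{eq:step}
\eta\le\frac16,\qquad \eta\rho m\le\frac1{14},\qquad
\eta m\le\frac{\sqrt{n\beta}}{10}.
\end{align}
Then, for every $T\ge1$,
\begin{align}\label{eq:main}
\cS_T\le\frac{50M^2\Delta}{\alpha\mu T}+\Big(2+\frac{50M^2}{\mu^2}\Big)N^2.
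\end{align}
\end{theorem}
\begin{IEEEproof}
Write $D=\tn{\delb}$. Since $\frac{2+\sqrt2}{14}+\frac{\sqrt2}{10}<\frac25$,
Lemma~\ref{lem:err} and \eqref{eq:step} give
\begin{align}\label{eq:small}
\tn{\rv}\le N+\tfrac25\mu D,\qquad L\tn{\x_\perp}\le\tfrac1{14}\mu D.
\end{align}
Insert the first bound in Lemma~\ref{lem:desc} and use
$ND\le\mu D^2/4+N^2/\mu$. As $\frac{11}{12}-\frac25-\frac14>\frac14$, we obtain
\begin{align}\label{eq:D}
D^2\le\frac{4\Delta}{\alpha\mu T}+\frac{4N^2}{\mu^2}.
\end{align}
By \eqref{eq:w}, the stationarity residual is
\[
\nabla u(\xh_i^t)+\wh_i^t=\big(\nabla u(\xh_i^t)-\nabla u(\bx^t)\big)-\rv_i^t
-\big(\nabla\fh_i^t(\xh_i^t)-\nabla\fh_i^t(\x_i^t)\big).
\]
The triangle inequality, \eqref{eq:small} and $L,\mu\le M$ therefore yield
\[
\sqrt{\cS_T}\le L\big(D+\tn{\x_\perp}\big)+\tn{\rv}+MD\le N+\tfrac52MD.
\]
Thus $\cS_T\le2N^2+\frac{25}2M^2D^2$, and \eqref{eq:D} gives \eqref{eq:main}.
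\end{IEEEproof}

It remains to check that Theorem~\ref{thm} contains the theorem of \cite{isr}.
Put $s=1-\lambda^2$ and $\kappa=\lambda^2/s^2$. An upper bound with a zero
denominator is read as $+\infty$.

\begin{cor}[Theorem~1 of \cite{isr}, corrected]\label{cor:isr}
Let A1--A7 hold, let $\beta=\alpha^2$, and suppose that
\[
\mu\ge\frac{6\sqrt3L}{\sqrt n}\Big(1+\frac{8\lambda^2}{s}\Big),\qquad
0<\alpha\le\min\Big\{\frac1{116},\ \frac1{432\kappa},\
\Big(\frac{s}{24\lambda}\Big)^{2/3},\ \frac{\mu}{6L},\
\frac{\mu^2}{48L^2\kappa}\Big\}.
\]
Set $Q=2+(9+72\kappa)/n$ and $P=1+4QM^2/\mu^2$. Then, for every $T\ge1$,
\begin{align}\label{eq:isr}
\cS_T\le\frac{32QM^2\Delta}{\alpha\mu T}+PB,
\end{align}
where
\begin{align*}
B={}&\frac{48G^2}{nTs}+\frac{48\sig^2}{nTb_0s}+\frac{12\sig^2}{Tn^2b_0\alpha^2}
+\frac{24\alpha^2\sig^2}{n}\Big(\frac{4\kappa}{Tb_0}+\frac1n\Big)
+\frac{72\alpha^4\lambda^2\sig^2}{ns}+\frac{192\alpha^6\kappa\sig^2}{n}.
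\end{align*}
\end{cor}
\begin{IEEEproof}
We first verify \eqref{eq:step}. The fourth bound on $\alpha$ says that
$\eta\le1/6$. The product of the second and the fifth gives
$\eta\kappa\le1/144$, and hence $\eta\sqrt\kappa\le1/\sqrt{864}<1/28$. Since
$\rho=\lambda(1+\lambda)/s\le2\sqrt\kappa$, we get
$\eta\rho m\le\max\{2\eta\sqrt\kappa,\,8\eta\kappa\}\le1/14$. Also
$m\le(1+7\lambda^2)/s=1+8\lambda^2/s$, so the bound on $\mu$ gives
$\eta m\le\alpha\sqrt n/(6\sqrt3)\le\sqrt{n\beta}/10$.

Next, comparing term by term and using $\rho^2\le4\kappa$,
\[
48N_y^2+12\,\frac{N_z^2}{n}+24(\rho\beta N_z)^2\le B.
\]
The Cauchy--Schwarz inequality gives
$N^2\le(\frac1{48}+\frac1{12}+\frac1{24})B=\frac7{48}B$. Because $Q\ge2$, we
have $50\le32Q$ and $\frac7{48}(2+50M^2/\mu^2)\le1+8M^2/\mu^2\le P$. Hence
\eqref{eq:main} implies \eqref{eq:isr}.
\end{IEEEproof}

\begin{rem}
Take $M=L$, and read the initial gradient in \cite[Theorem~1]{isr} as the
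stacked vector of norm $G$ that appears in its proof. Then
Corollary~\ref{cor:isr} differs from the printed theorem in three places.
\begin{itemize}
\item[(i)] The surrogates are assumed smooth. The proof in \cite{isr} uses this
with $M=L$ without stating it, and \cite{proxlin} assumes it explicitly.
\item[(ii)] The lower bound on $\mu$ has $\sqrt n$ in place of $n$. The proof in
\cite{isr} also needs this scaling: its requirement $C_\mu\ge\mu/4$ forces
$9L^2/(n\mu)\le\mu/4$.
\item[(iii)] The second term of $B$ has $b_0$ in place of $b_0^2$. Averaging
$b_0$ samples divides the variance only by $b_0$.
\end{itemize}
Section~\ref{sec:ex} shows that the statement fails if any one of these changes
is undone.
\end{rem}

Since $\beta$ is free in Theorem~\ref{thm}, the complexity result needs no lower
bound on $\mu$.

\begin{cor}\label{cor:sfo}
Let A1--A7 hold with any $\mu>0$, and put $c=\max\{1,100L^2m^2/(n\mu^2)\}$. With
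$\alpha=T^{-1/3}$, $\beta=c\alpha^2$ and $b_0=\lceil T^{1/3}\rceil$, D-MSSCA
finds an $\epsilon$-KKT point with $\cO(\epsilon^{-3/2})$ SFO calls per node. If
$\mu$ is as in Corollary~\ref{cor:isr}, then $c=1$.
\end{cor}
\begin{IEEEproof}
The choice of $c$ gives the last condition in \eqref{eq:step}. The other two
conditions and $\beta\le1$ hold once $T$ exceeds a constant independent of
$\epsilon$. We have $N_y^2=\cO(T^{-1})$ and $N_z^2=\cO(T^{-2/3})$, so
\eqref{eq:main} gives $\cS_T=\cO(T^{-2/3})$. Each node evaluates at most
$b_0+2T$ stochastic gradients. The final claim follows from
$m\le1+8\lambda^2/s$.
\end{IEEEproof}

\section{Synthetic examples}\label{sec:ex}
Each example below undoes one of the corrections (i)--(iii), keeps the other
two, and violates the resulting statement. In all of them $d=1$, $\cX=\RR$ and
$\W=\J$, so $\lambda=0$. The surrogate is the linearization of $f_i$ at $x_i^t$
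plus $\frac K2(x-x_i^t)^2$.

\subsection{Smoothness of the surrogate}
Let $n=1$, $h=0$, $f_1(x,\xi)=x^2/2$, $\bar x^1=1$, $L=1$, $\mu=11$ and
$\alpha=1/116$. The surrogate is $\mu$-strongly convex for every $K\ge\mu$. With
$L$ in place of $M$, the right side of \eqref{eq:isr} is $\cO(1/T)$ and does not
depend on $K$. Fix $T$ so that it is below $1/2$. As $K\to\infty$, every
$\hat x^t$ with $t\le T$ tends to $1$, and so $\cS_T\to1$.

\subsection{The lower bound on $\mu$}
Let $n=2500$, $h=0$, $L=M=2$ and $K=\mu=1/100$. Then $\mu\ge6\sqrt3L/n$ and
$n\mu^2=1/4$. Fix $\tau>0$ and let $\alpha\to0$, with $\beta=\alpha^2$,
$b_0=T=\lceil\tau/\beta\rceil$ and $\bar x^1=1/(\alpha\mu)$. For $\xi$ standard
Gaussian in $\RR^2$, take
\[
\nabla f_i(x,\xi)=\alpha\mu x+\ip{\xi}{\varphi(x)},\qquad
\varphi(x)=(\cos x-\cos\bar x^1,\ \sin x-\sin\bar x^1).
\]
Then A1--A7 hold with $u_i(x)=\alpha\mu x^2/2$ and $\sigma_i^2=4$, and we have
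$G^2=n$ and $\Delta=1/(2\alpha\mu)$. Since $B\to0$, the right side of
\eqref{eq:isr} tends to $64Q/(\mu^2\tau)$.

The noise vanishes at $\bar x^1$ and $\W=\J$, so all nodes share the same $x^t$
and $y^t$. With $p^t=\alpha\mu x^t$, the algorithm becomes
\[
p^{t+1}=p^t-\beta y^t,\qquad y^{t+1}=y^t+\beta(p^t-2y^t)+\zeta^{t+1},\qquad
p^1=y^1=1.
\]
Given $\cH^{t+1}$, the variable $\zeta^{t+1}$ is a centered Gaussian with
variance $v^t=\norm{\varphi(x^{t+1})-(1-\beta)\varphi(x^t)}^2/n$. In what
follows, implied constants may depend on $\tau$, but not on $\alpha$ or
$t\le T+1$.

The step $\theta=x^{t+1}-x^t$ satisfies $\theta^2=4n\beta(y^t)^2$, and
$\norm{\varphi(x^{t+1})-\varphi(x^t)}^2=2-2\cos\theta$ lies between
$\theta^2-\theta^4/12$ and $\theta^2$. As $\norm{\varphi}\le2$, it follows that
\[
v^t=\cO\big(\beta(1+(y^t)^2)\big),\qquad
v^t=4\beta(y^t)^2+\cO\big(\alpha^3(1+(y^t)^4)\big).
\]
By the first estimate, $R_t=\EE[((p^t)^2+(y^t)^2)^2]$ obeys
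$R_{t+1}\le(1+\cO(\beta))R_t+\cO(\beta)$, so $R_t=\cO(1)$. By the second, the
moments $X_t=\EE[(p^t)^2]$, $C_t=\EE[p^ty^t]$ and $Z_t=\EE[(y^t)^2]$ satisfy, up
to errors $\cO(\alpha^3)$,
\[
X_{t+1}-X_t=-2\beta C_t,\qquad
C_{t+1}-C_t=\beta(X_t-2C_t-Z_t),\qquad
Z_{t+1}-Z_t=2\beta C_t.
\]
Summing gives $X_t+Z_t=2+\cO(\alpha)$, hence $|C_t|\le1+\cO(\alpha)$, and
\[
\beta\sum_{t=1}^T(X_t-Z_t)=C_{T+1}-X_{T+1}+\cO(\alpha)\ge-3-\cO(\alpha).
\]
The stationarity residual at time $t$ is $p^t-\alpha y^t$. Therefore
\[
\cS_T=\frac1T\sum_{t=1}^TX_t+\cO(\alpha)\ge1-\frac{3}{2\tau}-\cO(\alpha).
\]
Taking $\tau$ large and then $\alpha$ small violates \eqref{eq:isr}.

\subsection{The initial batch}
Let $h(x)=x^2/2$ and $f_i(x,\xi)=\xi x$ with $\xi$ standard Gaussian. Take
$\bar x^1=0$, $L=M=K=\mu=1$, $\alpha=1/116$, $T=2$ and $n\ge108$. Then
$\Delta=G=0$ and $\sig^2=n$. The residual at $t=1$ is $\hat x_i^1=-y_i^1/2$, so
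$\cS_T\ge1/(8b_0)$. With $b_0^2$ in the second term of $B$, the right side of
\eqref{eq:isr} would tend to $216/b_0^2$ as $n\to\infty$. This is smaller than
$1/(8b_0)$ when $b_0>1728$.

\section{Conclusion and Future work}
The convergence of D-MSSCA follows from two inequalities between the trajectory
norms of the iterate progress and the gradient error. They give the corrected
theorem of \cite{isr} with its original constants, and the
$\cO(\epsilon^{-3/2})$ complexity for every strong convexity modulus. Apart from
integrability and measurability, Lemma~\ref{lem:err} does not depend on how
$\xh^t$ is computed. It may therefore also shorten the analysis of inexact
subproblems and of the linearized constraints studied in \cite{proxlin}.

\appendices
\section{Proof of Lemma~\ref{lem:err}}\label{app:err}
\begin{IEEEproof}
Let $\A=\W-\J$. By A7, $\J\W=\J$ and $(\W\pv)_\perp=\A\pv=\A\pv_\perp$ for every
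$\pv$. Let $F(\x)$ and $F^t(\x)$ stack the vectors $\nabla u_i(\x_i)$ and
$\nabla f_i(\x_i,\xi_i^t)$, respectively. Define $\ev^t=\z^t-F(\x^t)$ and, for
$t\ge2$,
\[
\av^t=F^t(\x^t)-F^t(\x^{t-1}),\qquad \nub^t=F^t(\x^{t-1})-F(\x^{t-1}),
\]
with $\av^1=0$. Both $\x^{t-1}$ and $\x^t$ are $\cH^t$-measurable. In
particular, $\EE[\nub^t\mid\cH^t]=0$ and $\EE\norm{\nub^t}^2\le\sig^2$. The
initial batch gives $\EE[\ev^1]=0$ and $\EE\|\ev^1\|^2\le\sig^2/b_0$. In this
notation, \eqref{eq:z} is
\begin{align}\label{eq:dz}
\z^t-\z^{t-1}=\av^t-\beta\ev^{t-1}+\beta\nub^t,\qquad t\ge2.
\end{align}

\emph{The $\x$-update.} We have $\x_\perp^1=0$ and
$\x_\perp^t=\A\x_\perp^{t-1}+\alpha\A\delb_\perp^{t-1}$.
Lemma~\ref{lem:gain}(a) gives $\tn{\x_\perp}\le\alpha\rho\tn{\delb_\perp}$,
which proves the first claim. The decomposition
$\x^t-\x^{t-1}=\alpha\J\delb^{t-1}+(\x_\perp^t-\x_\perp^{t-1})$ is orthogonal,
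so A4 gives
\begin{align}\label{eq:a}
\tn{\av}\le L\big(\alpha^2\tn{\J\delb}^2+4\tn{\x_\perp}^2\big)^{1/2}
\le\alpha Lm\tn{\delb}.
\end{align}

\emph{The $\z$-update.} Subtracting $F(\x^t)-F(\x^{t-1})=\EE[\av^t\mid\cH^t]$
from \eqref{eq:dz} gives
\[
\ev^t=(1-\beta)\ev^{t-1}+\omb^t,\qquad
\omb^t:=\beta\nub^t+\av^t-\EE[\av^t\mid\cH^t].
\]
Set $\omb^1=\ev^1$. Centering does not increase a second moment, so
\[
\tn{\omb}^2\le\frac{\sig^2}{nTb_0}+\frac{2\beta^2\sig^2}{n}+2\tn{\av}^2
=\beta N_z^2+2\tn{\av}^2.
\]
Since $1-(1-\beta)^2\ge\beta$, Lemma~\ref{lem:gain}(b) yields
\begin{align}\label{eq:e}
\tn{\ev}\le N_z+\sqrt{2/\beta}\,\tn{\av}.
\end{align}
For $i\ne j$ we have $\EE\ip{\omb_i^t}{\omb_j^k}=0$. For $t\ne k$ this holds
because the later term is conditionally centered, and for $t=k$ because the two
terms are also conditionally independent. Each $\ev_i^t$ is a deterministic
linear combination of $\omb_i^1,\dots,\omb_i^t$. Hence
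$\EE\ip{\ev_i^t}{\ev_j^t}=0$ for $i\ne j$, and
\begin{align}\label{eq:Je}
\tn{\J\ev}=\tn{\ev}/\sqrt n.
\end{align}

\emph{The $\y$-update.} By \eqref{eq:y} and \eqref{eq:dz},
\[
\y_\perp^t=\A\y_\perp^{t-1}+\beta\A\nub^t+\A(\av^t-\beta\ev^{t-1}),\qquad
\EE\|\y_\perp^1\|^2\le\EE\|\z^1\|^2\le G^2+\sig^2/b_0.
\]
By linearity, $\y_\perp$ is the sum of the responses to the input
$(\y_\perp^1,\beta\A\nub^2,\dots,\beta\A\nub^T)$ and to the remaining input.
Apply Lemma~\ref{lem:gain}(b) to the first and Lemma~\ref{lem:gain}(a) to the
second:
\begin{align}\label{eq:yp}
\tn{\y_\perp}\le N_y+\rho\big(\tn{\av}+\beta\tn{\ev}\big).
\end{align}

Finally, \eqref{eq:y} and $\y^1=\z^1$ imply $\J\y^t=\J\z^t$, and therefore
\[
\rv^t=\y_\perp^t+\J\ev^t+\J\big(F(\x^t)-F(\J\x^t)\big).
\]
The map $F$ is $L$-Lipschitz, so \eqref{eq:e}--\eqref{eq:yp} give
\[
\tn{\rv}\le N+\Big(\rho+\rho\sqrt{2\beta}+\sqrt{\frac2{n\beta}}\Big)\tn{\av}
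+L\tn{\x_\perp}.
\]
The second claim now follows from \eqref{eq:a}, the first claim, $\beta\le1$ and
$m\ge1$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:desc}}\label{app:desc}
\begin{IEEEproof}
All $\x_i^t$ lie in $\cX$, because \eqref{eq:x} takes convex combinations. Let
$\Phi^t=nu(\bx^t)+\sum_iH(\x_i^t)$. Then $\Phi^1=nU(\bx^1)$, and
$\Phi^t\ge nU(\bx^t)\ge nU^\star$ by convexity of $H$. Convexity of $H$ and
double stochasticity, followed by \eqref{eq:w} and strong convexity of the
surrogates, give
\begin{align*}
\sum_i\big(H(\x_i^{t+1})-H(\x_i^t)\big)
\le\alpha\sum_i\big(H(\xh_i^t)-H(\x_i^t)\big)
\le\alpha\ip{\wh^t}{\delb^t}
\le-\alpha\ip{\y^t}{\delb^t}-\alpha\mu\norm{\delb^t}^2.
\end{align*}
Since $\bx^{t+1}=\bx^t+\alpha\bar{\delb}^t$ and
$n\|\bar{\delb}^t\|^2\le\|\delb^t\|^2$, smoothness of $u$ gives
\[
nu(\bx^{t+1})-nu(\bx^t)\le\alpha\sum_i\ip{\nabla u(\bx^t)}{\delb_i^t}
+\frac{\alpha^2L}{2}\norm{\delb^t}^2.
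\]
Adding the two inequalities,
\[
\Phi^{t+1}-\Phi^t\le-\alpha\ip{\rv^t}{\delb^t}
-\alpha\Big(\mu-\frac{\alpha L}2\Big)\norm{\delb^t}^2.
\]
Sum over $1\le t\le T$ and use $\Phi^1-\Phi^{T+1}\le n\Delta$. Taking
expectations, dividing by $\alpha nT$ and applying the Cauchy--Schwarz
inequality proves the lemma.
\end{IEEEproof}

\end{document}
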